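\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Exact Dynamic Range for Robust Remaindering with Two Moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In robust remaindering, a number is estimated from erroneous remainders by recovering its quotients, or folding integers, exactly. For two moduli $m_1<m_2$ with $m_1\nmid m_2$, Xiao, Xia, and Huo attached an error tolerance to each step of the Euclidean algorithm, found the exact dynamic range at each tolerance, and gave a reconstruction algorithm. This paper gives a short, self-contained proof of their theorem, including its recursive formulas and the correctness of its algorithm. The dynamic range at the $j$-th tolerance is $\max(p_jm_1,q_jm_2)$, where $p_j/q_j$ is the $j$-th convergent of $m_2/m_1$. Earlier proofs follow the gaps between remainders from one tolerance to the next. Here that analysis is replaced by one classical sign argument, applied to pairs of folding integers. The same approach yields a reconstruction algorithm that uses a fixed number of arithmetic operations once the convergents are known, and it allows the common factor of the moduli to be real.
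\end{abstract}

\begin{IEEEkeywords}
Chinese remainder theorem, continued fractions, dynamic range, residue number systems, robust reconstruction.
\end{IEEEkeywords}

\section{Introduction}
By the Chinese remainder theorem (CRT), a nonnegative integer below the least common multiple (lcm) of several moduli is identified by its remainders. In phase unwrapping and in frequency estimation from undersampled signals, the remainders are measured, and the CRT can turn a small measurement error into a large one. The usual remedy is to recover the quotients, called folding integers, without error. One then asks how long an interval of integers can be handled at a given error level. This length is the dynamic range.

For two moduli with greatest common divisor (gcd) $m$, the robust CRT of Wang and Xia \cite{WX} reaches the lcm when both errors are below $m/4$. Parhami \cite{Par} drew the integers on parallel lines in the remainder plane and showed that shorter ranges tolerate larger errors. He obtained the exact range at one error level and bounds at further levels. Xiao, Xia, and Huo \cite{XXH} then determined the range at every level given by the Euclidean algorithm. Their proof counts how the gaps in two sets of remainders are subdivided from level to level.

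The shortest later proof that we know is due to H.~Xiao, Huang, Ye, and G.~Xiao \cite{XHYX}. It develops a pseudo metric on remainder vectors, reduces the minimum distance to a distance from the origin, and locates the successive minima by an induction with two parity cases. Yan, Gan, Liu, and Hu \cite{YGLH} quote the formulas of both papers in their work on the design of moduli. Guo and Xia \cite{GX} characterize the dynamic range for any number of moduli and unequal error bounds, through a minimization over pairs of folding vectors. The dependence of range on noise has also been modeled in multiwavelength interferometry \cite{FTT}.

In this paper, we reprove the main theorem of \cite{XXH} by looking at the folding integers instead of the gaps. An integer lies below $\max(p_jm_1,q_jm_2)$ exactly when its pair of folding integers lies in an L-shaped region with inner corner $(p_j,q_j)$. A check of signs shows that distinct points of this region give well-separated remainder differences, while the corner itself can be confused with the origin. Each level is thus handled directly, and the only induction is the usual one for the extended Euclidean algorithm.

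The sign argument is not ours. It is the textbook proof of Lagrange's theorem that convergents are best approximations; see \cite[Theorem 182]{HW} or \cite[Theorem 7.13]{NZM}. Decoding from the difference of the remainders comes from \cite{WX,Par,XXH}. Our contribution is to apply the sign argument to the L-shaped region and to derive the whole theorem from it. No result of the cited works is used in the proofs.

Section \ref{sec2} fixes the problem and recalls the two earlier approaches. Section \ref{sec3} contains the complete proof. Section \ref{sec4}, which that proof does not need, gives a table-free algorithm and the real-valued version. Section \ref{sec5} concludes.

\textit{Notations:} We write $|a|_b\in[0,b)$ for $a$ reduced modulo $b$, and $[x]=\lfloor x+1/2\rfloor$ for rounding. Inequalities between vectors are componentwise. Whenever the indices $i$ and $l$ occur together, $\{i,l\}=\{1,2\}$. Results in \cite{XXH,XHYX,YGLH,GX} are numbered as in the arXiv versions.

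\section{Preliminaries}\label{sec2}
Throughout, the moduli are $m_1=m\Gamma_1$ and $m_2=m\Gamma_2$ with co-prime integers $1<\Gamma_1<\Gamma_2$. Until Section \ref{sec4b}, $m$ is a positive integer. For an integer $N\geq0$, write
\begin{equation}
N=n_im_i+r_i,\qquad 0\leq r_i<m_i,\qquad i=1,2,
\end{equation}
and call $n(N)=(n_1,n_2)$ its folding vector. We observe integers $\tilde r_i=r_i+\triangle r_i\in[0,m_i)$ and want to find $n(N)$. Put
\begin{equation}
\varphi(x,y)=y\Gamma_2-x\Gamma_1,\qquad
f(N)=\varphi(n(N))=\frac{r_1-r_2}{m},\qquad
\tilde f=\frac{\tilde r_1-\tilde r_2}{m}.
\end{equation}

The Euclidean algorithm starts from $\sigma_{-1}=\Gamma_2$, $\sigma_0=\Gamma_1$ and continues by
\begin{equation}\label{euclid}
a_k=\lfloor\sigma_{k-1}/\sigma_k\rfloor,\qquad \sigma_{k+1}=\sigma_{k-1}-a_k\sigma_k,\qquad 0\leq k\leq K+1,
\end{equation}
where $\sigma_0>\sigma_1>\cdots>\sigma_{K+1}=1$ and $\sigma_{K+2}=0$. For $1\leq j\leq K+1$, the error condition at level $j$ is
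\begin{equation}\label{cond}
-\frac{\sigma_j}{2}\leq\frac{\triangle r_1-\triangle r_2}{m}<\frac{\sigma_j}{2}.
\end{equation}
Equivalently, $f(N)$ belongs to the half-open window
\begin{equation}
W=\left(\tilde f-\sigma_j/2,\ \tilde f+\sigma_j/2\right].
\end{equation}
The dynamic range at level $j$ is the largest $D$ such that, for $0\leq N<D$, every observation obeying (\ref{cond}) determines $n(N)$.

\subsection{Method of Interval Subdivision}
Following \cite{XXH}, let $\ddot n_{i,j}$ be the largest $n$ such that any two terms of the list
\begin{equation}\label{list}
|t\Gamma_i|_{\Gamma_l}=(-1)^if(tm_i),\qquad t=0,1,\ldots,n,
\end{equation}
differ by at least $\sigma_j$. Let $S_i$ be the set of its terms for $n=\ddot n_{i,j}$. By co-primality, the first repetition in (\ref{list}) occurs at $t=\Gamma_l$. Hence
\begin{equation}\label{last}
\ddot n_{i,j}\leq\ddot n_{i,K+1}=\Gamma_l-1.
\end{equation}
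The following is Algorithm 2 of \cite{XXH}, with its two symmetric branches written as one.

\begin{algorithm}[H]
\caption{Reconstruction at level $j$ \cite{XXH}}\label{alg1}
\begin{algorithmic}[1]
\State If $0\in W$, return $\hat n_1=\hat n_2=0$.
\State Set $(i,l)=(2,1)$ if $\tilde f\geq\sigma_j/2$, and $(i,l)=(1,2)$ if $\tilde f<-\sigma_j/2$.
\State Choose $s\in S_i$ with $(-1)^is\in W$. If there is none, choose $s\in S_i$ with $(-1)^is$ nearest to $\tilde f$.
\State Return the solution $\hat n_i\in[0,\Gamma_l)$ of $\hat n_i\Gamma_i\equiv s \pmod{\Gamma_l}$, and $\hat n_l=[(\hat n_im_i+\tilde r_i-\tilde r_l)/m_l]$.
\end{algorithmic}
\end{algorithm}

The result that we shall reprove reads as follows.

\begin{proposition}[Theorem 2 and Lemma 6 of \cite{XXH}]\label{pr1}
Let $1\leq j\leq K+1$ and assume (\ref{cond}). The dynamic range is
\begin{equation}\label{minform}
\min\bigl(m_1(1+\ddot n_{1,j}),\ m_2(1+\ddot n_{2,j})\bigr),
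\end{equation}
and Algorithm \ref{alg1} returns $n(N)$ for all $N$ below it. For $j\leq K$,
\begin{equation}\label{rec}
(\ddot n_{1,j},\ddot n_{2,j})=
\begin{cases}
(a_0a_1,\ a_1), & j=1;\\
(a_0a_1a_2+a_2+a_0,\ a_1a_2), & j=2;\\
a_j(\ddot n_{1,j-1},\ \ddot n_{2,j-1}+1)+(\ddot n_{1,j-2},\ddot n_{2,j-2}), & j\geq3\text{ odd};\\
a_j(\ddot n_{1,j-1}+1,\ \ddot n_{2,j-1})+(\ddot n_{1,j-2},\ddot n_{2,j-2}), & j\geq4\text{ even}.
\end{cases}
\end{equation}
\end{proposition}

In \cite{XXH}, (\ref{rec}) is found by sorting the intervals cut out by (\ref{list}) into three kinds and counting the pieces that each kind produces at the next level.

\subsection{Method of the Shift Pseudo Metric}
For two moduli, the pseudo metric of \cite{XHYX} is $m|f(N)-f(N')|$. Tracking its minimum as the range grows leads to a single recursion, which we index as in \cite[Eq.~(7)]{YGLH}.

\begin{proposition}[Theorem 4 of \cite{XHYX}]\label{pr2}
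With $P_{-1}=m_1$ and $P_0=m_2$, the dynamic ranges $P_j$ at the levels $1\leq j\leq K+1$ satisfy $P_j=P_{j-2}+a_j(P_{j-1}-m\sigma_j)$.
\end{proposition}

\section{Exact Dynamic Range with Two Moduli}\label{sec3}
Define nonnegative integer vectors $v_k=(p_k,q_k)$ by
\begin{equation}\label{conv}
v_{-2}=(0,1),\qquad v_{-1}=(1,0),\qquad v_k=a_kv_{k-1}+v_{k-2},\quad 0\leq k\leq K+1.
\end{equation}
For $k\geq0$ both entries are positive, and $p_k/q_k$ is the $k$-th convergent of $m_2/m_1$. Any two consecutive vectors form a basis of $\mathbb Z^2$, because the first two do and $v_{k-2}=v_k-a_kv_{k-1}$. Also,
\begin{equation}\label{alt}
\varphi(v_k)=(-1)^k\sigma_{k+1},
\end{equation}
because the two sides agree for $k=-2,-1$ and obey the same recursion by (\ref{euclid}) and (\ref{conv}).

Fix $j$ with $1\leq j\leq K+1$, and let
\begin{equation}
D_j=\max(p_jm_1,\,q_jm_2),\qquad
\Omega_j=\{(x,y)\in\mathbb Z_{\geq0}^2:\ x<p_j\ \text{ or }\ y<q_j\}.
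\end{equation}
Since $n_1<p_j$ means $N<p_jm_1$, and $n_2<q_j$ means $N<q_jm_2$, we have
\begin{equation}\label{shape}
N<D_j\quad\Longleftrightarrow\quad n(N)\in\Omega_j.
\end{equation}
Only one lemma is needed.

\begin{lemma}\label{lem}
If $z,z'\in\Omega_j$ are distinct, then $|\varphi(z)-\varphi(z')|\geq\sigma_j$.
\end{lemma}
\begin{IEEEproof}
Write $z-z'=uv_{j-1}+wv_j$ with $u,w\in\mathbb Z$. Exchanging $z$ and $z'$ if necessary, assume that $u>0$, or that $u=0$ and $w>0$. If $w>0$, then $z\geq v_j$, contrary to $z\in\Omega_j$. So $w\leq0<u$, and (\ref{alt}) gives $|\varphi(z)-\varphi(z')|=u\sigma_j+|w|\sigma_{j+1}\geq\sigma_j$.
\end{IEEEproof}

By (\ref{shape}) and Lemma \ref{lem}, for $N<D_j$ and under (\ref{cond}), $n(N)$ is the only point of $\Omega_j$ that $\varphi$ maps into $W$. So the dynamic range is at least $D_j$. The next theorem shows that it equals $D_j$, and contains all of Proposition \ref{pr1}.

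\begin{theorem}\label{th1}
For $1\leq j\leq K+1$, the dynamic range at level $j$ is $D_j$. More precisely:
\begin{enumerate}
\item Some observation obeys (\ref{cond}) both for $N=0$ and for $N=D_j$, although $n(0)\neq n(D_j)$. Hence no algorithm is correct on $[0,D_j]$.
\item We have $1+\ddot n_{i,j}=\lceil D_j/m_i\rceil$ for $i=1,2$. Consequently, $D_j$ equals (\ref{minform}), and (\ref{rec}) holds for $j\leq K$.
\item If $0\leq N<D_j$ and (\ref{cond}) holds, then Algorithm \ref{alg1} returns $n(N)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $\delta=m\sigma_{j+1}$, so that $0\leq\delta<m\sigma_j<m_1$. By (\ref{alt}),
\begin{equation}\label{corner}
(p_jm_1,\ q_jm_2)=
\begin{cases}
(D_j,\ D_j-\delta), & j\text{ odd};\\
(D_j-\delta,\ D_j), & j\text{ even}.
\end{cases}
\end{equation}
Thus $n(D_j)=v_j\neq(0,0)$, and the remainders $(r_1,r_2)$ of $D_j$ are $(0,\delta)$ or $(\delta,0)$.

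\textit{1)} Halve these remainders: let $\tilde r_1=\lfloor r_1/2\rfloor$ and $\tilde r_2=\lceil r_2/2\rceil$. Whether $N=0$ or $N=D_j$, the difference $\triangle r_1-\triangle r_2$ is $\lfloor\delta/2\rfloor$ or $-\lceil\delta/2\rceil$. Both values obey (\ref{cond}), since $\delta+1\leq m\sigma_j$.

\textit{2)} Let $c=\lceil D_j/m_i\rceil$. The multiples $tm_i$ with $0\leq t<c$ are below $D_j$ and have distinct folding vectors. By Lemma \ref{lem}, their terms in (\ref{list}) are at least $\sigma_j$ apart. The term with $t=c$, however, is at distance $\sigma_{j+1}<\sigma_j$ from an earlier one, as (\ref{corner}) shows:
\begin{itemize}
\item If $m_i$ divides $D_j$, then $cm_i=D_j$ and $|c\Gamma_i|_{\Gamma_l}=\sigma_{j+1}$. Compare with $t=0$.
\item Otherwise $m_l$ divides $D_j$, and $cm_i=D_j-\delta+m_i$ with $c\geq2$. Since $|\Gamma_i|_{\Gamma_l}\in\{\sigma_0,\sigma_1\}$ exceeds $\sigma_{j+1}$, we get $|c\Gamma_i|_{\Gamma_l}=|\Gamma_i|_{\Gamma_l}-\sigma_{j+1}$. Compare with $t=1$.
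\end{itemize}
Hence $\ddot n_{i,j}=c-1$. As $D_j$ is a multiple of one of the moduli, (\ref{minform}) equals $D_j$. For $j\leq K$ we have $\delta>0$, so (\ref{corner}) gives
\begin{equation}\label{explicit}
(\ddot n_{1,j},\ddot n_{2,j})=
\begin{cases}
(p_j-1,\ q_j), & j\text{ odd};\\
(p_j,\ q_j-1), & j\text{ even}.
\end{cases}
\end{equation}
Under this substitution, (\ref{rec}) is just (\ref{conv}), with $v_1=(a_0a_1+1,\,a_1)$ and $v_2=(a_0a_1a_2+a_2+a_0,\,a_1a_2+1)$.

\textit{3)} If $0\in W$, then $\varphi$ maps both $(0,0)$ and $n(N)$ into $W$, so $n(N)=(0,0)$ by Lemma \ref{lem}. Otherwise every point of $W$, and in particular $f(N)$, has the sign $(-1)^i$, with $i$ as in Step 2. Then
\[
(-1)^if(N)=n_i\Gamma_i-n_l\Gamma_l=(r_l-r_i)/m
\]
lies in $(0,\Gamma_l)$ and so equals $|n_i\Gamma_i|_{\Gamma_l}$. By 2) and (\ref{last}), $n_i\leq\ddot n_{i,j}<\Gamma_l$, so this number belongs to $S_i$. Step 3 selects it, because the elements of $S_i$ are at least $\sigma_j$ apart. Therefore $\hat n_i=n_i$. Finally, $\hat n_l=[n_l+(\triangle r_i-\triangle r_l)/m_l]=n_l$, since $|\triangle r_1-\triangle r_2|\leq m\sigma_j/2<m_l/2$.
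\end{IEEEproof}

We next pass to a common bound on the two errors, as in \cite[Corollary 1]{XXH} and \cite{XHYX}.

\begin{corollary}\label{cor}
Let $1\leq j\leq K+1$ and $|\triangle r_1|,|\triangle r_2|\leq\tau<m\sigma_j/4$. Then Algorithm \ref{alg1} returns $n(N)$ for $0\leq N<D_j$. If moreover $\tau$ is an integer with $\tau\geq m\sigma_{j+1}/4$, no algorithm is correct on $[0,D_j]$ for all such errors.
\end{corollary}
\begin{IEEEproof}
The bound on the errors implies (\ref{cond}), which gives the first claim. For the second, $N'=\lfloor\delta/2\rfloor$ has folding vector $(0,0)$ and remainders $(N',N')$. Each differs from the corresponding remainder of $D_j$ by at most $\lceil\delta/2\rceil\leq2\tau$. The rounded midpoints therefore form an observation within $\tau$ of both.
\end{IEEEproof}

\begin{remark}
Proposition \ref{pr2} is one coordinate of (\ref{conv}). For odd $j$, multiply $p_j=p_{j-2}+a_jp_{j-1}$ by $m_1$. For even $j$, multiply $q_j=q_{j-2}+a_jq_{j-1}$ by $m_2$. By (\ref{corner}), which also holds with $D_{-1}=m_1$ and $D_0=m_2$, the outcome is $D_j=D_{j-2}+a_j(D_{j-1}-m\sigma_j)$.
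\end{remark}

\begin{remark}
Lemma \ref{lem} compares any two folding vectors directly, so the reduction to distances from the origin in \cite[Theorems 2 and 3]{XHYX} is not needed. That reduction holds for any number of moduli, whereas our argument is for two only. The lemma also replaces the part of \cite{XHYX} that is specific to two moduli, namely the spacing estimate of its Lemma 3 and the induction of its Theorem 4. Compared with \cite{XXH}, no intervals are counted, and the alternating terms $+1$ in (\ref{rec}) are explained by (\ref{explicit}). The midpoint construction used for the converse is standard; see, e.g., \cite[Lemma 1]{GX}.
\end{remark}

\begin{example}\label{ex1}
Take $m_1=13\cdot18$ and $m_2=13\cdot29$, as in \cite{XXH}. The quotients $a_0,\ldots,a_5$ are $1,1,1,1,1,3$. Table \ref{tab} agrees with the values found there.
\begin{table}[H]
\centering
\begin{tabular}{cccccc}
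\hline
$j$ & $\sigma_j$ & $(p_j,q_j)$ & $(p_jm_1,q_jm_2)$ & $(\ddot n_{1,j},\ddot n_{2,j})$ & $D_j$\\ \hline
1 & 11 & $(2,1)$ & $(468,377)$ & $(1,1)$ & 468\\
2 & 7 & $(3,2)$ & $(702,754)$ & $(3,1)$ & 754\\
3 & 4 & $(5,3)$ & $(1170,1131)$ & $(4,3)$ & 1170\\
4 & 3 & $(8,5)$ & $(1872,1885)$ & $(8,4)$ & 1885\\
5 & 1 & $(29,18)$ & $(6786,6786)$ & $(28,17)$ & 6786\\ \hline
\end{tabular}
\caption{Dynamic ranges read from the convergents of $29/18$.}\label{tab}
\end{table}
\end{example}

\section{Table-Free Reconstruction and Generalization}\label{sec4}
This section records two by-products of the proof.

\subsection{Reconstruction from Two Candidates}
Algorithm \ref{alg1} searches the sets $S_i$, whose sizes grow with $D_j$. Algorithms without this search are given in \cite{XXH} for $j=1$ and in \cite{WX} for $j=K+1$. The basis $v_{j-1},v_j$ provides one at every level. For $k\in\mathbb Z$, the set $kv_{j-1}+\mathbb Zv_j$ contains exactly one point of $\Omega_j$, namely its smallest nonnegative point
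\begin{equation}\label{zk}
z(k)=kv_{j-1}-\min\left(\left\lfloor\frac{kp_{j-1}}{p_j}\right\rfloor,\left\lfloor\frac{kq_{j-1}}{q_j}\right\rfloor\right)v_j.
\end{equation}
So it is enough to estimate $k$.

\begin{algorithm}[H]
\caption{Table-free reconstruction at level $j$}\label{alg2}
\begin{algorithmic}[1]
\State Compute $\xi=q_j\bigl((-1)^{j-1}\tilde f+\sigma_{j+1}/2\bigr)/\Gamma_1$.
\State Return the vector $z\in\{z(\lfloor\xi\rfloor),\,z(\lceil\xi\rceil)\}$ with $\varphi(z)\in W$.
\end{algorithmic}
\end{algorithm}

Given $v_{j-1}$, $v_j$, $\sigma_j$, and $\sigma_{j+1}$, the number of arithmetic operations is independent of the moduli and the level.

\begin{theorem}\label{th2}
If $1\leq j\leq K+1$, $0\leq N<D_j$, and (\ref{cond}) holds, then Algorithm \ref{alg2} returns $n(N)$.
\end{theorem}
\begin{IEEEproof}
By (\ref{euclid}) and (\ref{conv}), $q_k\sigma_k+q_{k-1}\sigma_{k+1}$ does not depend on $k$, and at $k=0$ it equals $\Gamma_1$. Write $n(N)=uv_{j-1}+wv_j$, so that $n(N)=z(u)$ by (\ref{shape}). Eliminating $w$ from $(-1)^{j-1}f(N)=u\sigma_j-w\sigma_{j+1}$ and $n_2=uq_{j-1}+wq_j$ gives
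\[
u\Gamma_1=(-1)^{j-1}q_jf(N)+n_2\sigma_{j+1}.
\]
Since $n(N)\leq n(D_j)=v_j$, we have $0\leq n_2\leq q_j$. Hence
\[
\Gamma_1|\xi-u|\leq q_j|\tilde f-f(N)|+\left|\frac{q_j}{2}-n_2\right|\sigma_{j+1}
\leq\frac{q_j(\sigma_j+\sigma_{j+1})}{2}<q_j\sigma_j\leq\Gamma_1.
\]
Thus $u\in\{\lfloor\xi\rfloor,\lceil\xi\rceil\}$. The candidate $z(u)$ passes the test in Step 2, and by Lemma \ref{lem} no other point of $\Omega_j$ does.
\end{IEEEproof}

\begin{example}
In Example \ref{ex1}, let $j=3$ and $N=1000$, so that $n(N)=(4,2)$ and $(r_1,r_2)=(64,246)$. Suppose that $(76,234)$ is observed. Then $\tilde f\approx-12.15$ and $\xi\approx-1.78$. The candidates $z(-2)=(4,2)$ and $z(-1)=(2,1)$ have $\varphi$-values $-14$ and $-7$, and only the first value lies in $W$.
\end{example}

\subsection{Real-Valued Moduli and Remainders}\label{sec4b}
The real-valued result \cite[Theorem 4]{XXH} needs no separate argument.

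\begin{theorem}
Theorems \ref{th1} and \ref{th2} remain true when $m>0$, $N\geq0$, and $\tilde r_i\in[0,m_i)$ are real, with $1<\Gamma_1<\Gamma_2$ still co-prime integers.
\end{theorem}
\begin{IEEEproof}
Read ``$m_i$ divides $D_j$'' as $D_j/m_i\in\mathbb Z$. Integrality of $m$, $N$, and $\tilde r_i$ was then used only in part 1) of Theorem \ref{th1}. There, take $\tilde r_i=r_i/2$. This gives $|\triangle r_1-\triangle r_2|=\delta/2<m\sigma_j/2$ for both $N=0$ and $N=D_j$.
\end{IEEEproof}

\section{Conclusion}\label{sec5}
We have derived the two-modular theorem of Xiao, Xia, and Huo from one separation lemma for folding vectors. Below $\max(p_jm_1,q_jm_2)$, distinct folding vectors give remainder differences at least $m\sigma_j$ apart. At that value, the remainder difference comes within $m\sigma_{j+1}$ of that of zero. The exact dynamic range, its recursive formulas, and the correctness of the original algorithm follow from these two facts, and the same coordinates give an algorithm that tests only two candidates.

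\end{document}
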